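# Reachability in Clustering with Relational and Size Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local optimization with a relational constraint moves units between clusters while keeping every cluster connected. We ask when such moves can reach every clustering that also satisfies bounds on the cluster sizes. Suppose that the relation is $(k+1)$-connected, and that the lower bounds on the sizes of the $k$ clusters add up to less than the number of units. We prove that any two feasible clusterings are then joined by transfers of single units. This is a reconfiguration form of the Győri–Lovász theorem. Connectivity $k$ does not suffice for transfers. For $k\ge3$ and exactly prescribed sizes no degree of connectivity suffices, even if interchanges are allowed. The conclusion also holds for rectangular maps with sides at least $4k+3$, provided that the lower bounds are at least $200k^3$ and leave $k^2$ units spare.

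*Key words:* clustering with constraints, local optimization, connected partitions, reconfiguration.

Ferligoj and Batagelj [1982] search among connected clusterings by two transformations: the transfer of one unit and the interchange of two. They recommend the interchange for problems with size constraints, and they apply local optimization to problems that combine a relation with size bounds. They do not ask whether the transformations can reach all the solutions of such a combined problem. If they cannot, the initial clustering excludes part of the feasible set, whatever rule is used for accepting moves.

The corresponding existence question has a classical answer: a $k$-connected graph can be divided into $k$ connected parts of any prescribed sizes [Győri, 1978; Lovász, 1977]. We show that one more degree of connectivity and one spare unit make all these divisions reachable from one another. The argument only needs connectivity for large sets of units, so it also applies to grid maps, where each unit has few neighbours.

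## Clustering Problem

We use the following notions:

- $E$ is a set of $n$ *units*, and $R$ is a symmetric and reflexive *relation* on $E$. We regard $(E,R)$ as a graph and ignore its loops.
- $N(U)$ is the set of units outside $U$ that have a neighbour in $U$.
- A *clustering* $\mathscr C=(C_1,\dots,C_k)$ is a partition of $E$ into $k\ge2$ nonempty sets, each inducing a connected subgraph.
- $\Phi_k[a,b](R)$ is the set of clusterings with $a\le|C_i|\le b$ for all $i$.

The relation is *$c$-connected* if $n>c$ and the graph stays connected after the removal of any $c-1$ units. Clusters are numbered, so the positive results below also hold for unnumbered clusters.

For a vector $m=(m_1,\dots,m_k)$ of positive integers put $|m|=\sum m_i$ and

$$\Psi(m)=\{\mathscr C : |C_i|\ge m_i \text{ for all } i\}.$$

If $|m|=n-h$, every member of $\Psi(m)$ satisfies

$$m_i\le |C_i|\le m_i+h. \tag{1}$$

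Thus the number $h$ of spare units is a tolerance on the sizes.

A *transfer* moves one unit to another cluster. An *interchange* swaps two units of different clusters. In both cases the result must again be a clustering. A set of clusterings is *connected under transfers* if any two of its members are joined by a sequence of transfers that stays in the set.

## Reachability with Relational Constraint

**Theorem 1.** *If $R$ is $(k+1)$-connected and $|m|<n$, then $\Psi(m)$ is nonempty and connected under transfers.*

In particular, two clusterings with the same cluster sizes can be transformed into each other so that no size ever changes by more than one. To see this, lower one size that exceeds 1 by one and use (1).

The neighbourhood relation of a map has low connectivity, so Theorem 1 covers maps only for small $k$. The next theorem allows any $k$. By the *grid relation* on a rectangular array we mean horizontal and vertical adjacency.

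**Theorem 2.** *Let $E$ be a rectangular array with both sides at least $4k+3$, and let $R$ contain the grid relation. If $m_i\ge200k^3$ for all $i$ and $|m|\le n-k^2$, then $\Psi(m)$ is nonempty and connected under transfers.*

The tolerance $k^2$ does not depend on the size of the map. Since $R$ may contain further pairs, the theorem also covers diagonal adjacency and parallelograms of hexagonal cells.

### Clusterings with Fixed Roots

Both theorems follow from a statement in which one unit of each cluster stays in place. Let $T=(t_1,\dots,t_k)$ be a sequence of distinct units, and let $\Psi(m,T)$ consist of the members of $\Psi(m)$ with $t_i\in C_i$ for all $i$. For $h\ge1$, call $T$ *$h$-linked* if every set $U\subseteq E-T$ with $|U|\ge h$ satisfies

$$T\subseteq N(U)\qquad\text{or}\qquad |N(U)|\ge k+1. \tag{2}$$

**Theorem 3.** *Let $R$ be 2-connected and let $T$ be $h$-linked.*

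*(a) If $|m|\le n-h+1$, then $\Psi(m,T)$ is nonempty.*

*(b) If $|m|\le n-h$, then $\Psi(m,T)$ is connected under transfers.*

*(c) If $|m|\le n-h$ and $Z\notin T$ is a neighbour of $t_i$, then some member of $\Psi(m,T)$ has $Z\in C_i$.*

Part (b) is the main step. The three theorems are proved in the Appendix.

### Consequences for Local Optimization

**Corollary 1.** *Suppose that either $R$ is $(k+1)$-connected, $a\ge1$ and $h=1$, or $(E,R)$ is as in Theorem 2, $a\ge200k^3$ and $h=k^2$. If $ka+h\le n$, then any two members of $\Phi_k[a,b-h](R)$ are joined by transfers inside $\Phi_k[a,b](R)$.*

*Proof.* Consider the vectors $m$ with $|m|=n-h$ and $a\le m_i\le b-h$. Every member of $\Phi_k[a,b-h](R)$ lies in one of the sets $\Psi(m)$. Each of these sets is connected under transfers, and by (1) it is contained in $\Phi_k[a,b](R)$.

Any two such vectors are joined, among such vectors, by changes $m\mapsto m-e_i+e_j$, where $e_i$ is the $i$th unit vector. The sets belonging to consecutive vectors both contain $\Psi(m+e_j)$. This set is nonempty by Theorem 3(a), since the Appendix provides an $h$-linked sequence in both cases. ∎

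For two clusters the tolerance can be removed by using interchanges.

**Corollary 2.** *If $R$ is 3-connected, any two clusterings into two clusters of sizes $n_1,n_2$ are joined by interchanges.*

*Proof.* We may assume $n_1\ge2$. Apply Theorem 1 with $m=(n_1-1,n_2)$. Transfers inside $\Psi(m)$ go alternately out of $C_1$ and into $C_1$. Each successive pair of them is an interchange or changes nothing. ∎

### Procedure for Random Generation of a Clustering

Ferligoj and Batagelj also note that their random initial clusterings are not equally probable. Under the assumptions of Theorem 1 or 2, the usual random walk removes this bias in the limit:

1. Start with any $\mathscr C\in\Psi(m)$.
2. Repeat:
   - 2.1. Choose a unit $X$ and an index $j$ uniformly at random.
   - 2.2. If $X\notin C_j$ and moving $X$ to $C_j$ gives a member of $\Psi(m)$, make the move.

The transition matrix is symmetric and has a positive diagonal. By the theorems it is irreducible, so the distribution converges to the uniform one on $\Psi(m)$. We make no claim about the speed of convergence.

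## Some Other Approaches to the Reachability of Clusterings

Without size constraints the question was settled by Akitaya et al. [2023], who characterized the graphs whose connected partitions are all joined by transfers. Lemma 4 below is a rooted form of their result for 2-connected graphs. Najt, DeFord and Solomon [2019] study the associated random walks and the complexity of sampling.

With size constraints, most work concerns *recombination*, in which two clusters are merged and divided anew. A transfer is a special recombination, so our positive results hold for recombinations too. Akitaya, Korman, Korten, Souvaine and Tóth [2022] proved reachability by recombinations in Hamiltonian graphs when sizes may differ from $n/k$ by $n/k$. They also showed that the general decision problem is PSPACE-complete. Cannon [2024] proved reachability by recombinations for three simply connected clusters in a triangular region of the triangular lattice, with tolerance one. Tucker-Foltz [2023] constructed tilings of grids that are locked when the sizes are exact. Theorem 2 treats every $k$, with a tolerance that depends only on $k$. It does not contain Cannon's theorem, whose region, clusters and tolerance are different.

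Corollary 2 is close to a theorem of de Fraysseix, Ossona de Mendez and Rosenstiehl [1995], by which the bipolar orientations of a 3-connected graph with a given root edge are joined by reversals of single edges. The general idea of turning an existence theorem into a reachability theorem appears, for independent transversals, in Buys, Kang and Ozeki [2024] and Wdowinski [2025].

Our Lemma 1 is Győri's argument, as presented by Hoyer and Thomas [2016], written recursively. The new ingredient is Lemma 2, which shows that the different outcomes of that argument are connected to one another.

## Example

Two relations show that neither assumption of Theorem 1 can be weakened.

*Connectivity $k$ is not enough.* Let $(E,R)$ be the complete bipartite graph with $k$ *hubs* on one side and at least $k$ units on the other. It is $k$-connected. Take all $m_i\ge2$ and $|m|\le n$. Every cluster of a member of $\Psi(m)$ contains a hub, and hence exactly one. So no hub can be transferred, and clusterings that distribute the hubs differently are not joined by transfers, however many units are spare.

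The numbering of the clusters is not the cause. If $m_1>m_i+n-|m|$ for all $i>1$, then $C_1$ is always the largest cluster, and its hub never changes. This example concerns transfers only, since an interchange can swap two hubs.

*Interchanges do not replace the spare unit.* Let $k\ge3$ and $c\ge1$, and read cluster indices modulo $k$. Each cluster $C_i$ consists of $c$ *inner* units and $c$ *outer* units, matched in pairs. The relation is as follows:

- All $kc$ inner units are neighbours of one another.
- An outer unit of $C_i$ is a neighbour of its own partner and of all inner units of $C_{i+1}$, and of no other unit.

Every outer unit has $c+1$ neighbours in the inner clique, so $R$ is $(c+1)$-connected. Moving one outer unit from each $C_i$ to $C_{i+1}$ gives a different clustering with the same sizes. Nevertheless no interchange of $X\in C_p$ and $Y\in C_q$ is possible:

1. If both are outer, their new clusters can be connected only if $q=p+1$ and $p=q+1$. This is impossible for $k\ge3$.
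2. If both are inner, the partner of $X$ must be a neighbour of $Y$, and conversely. This again requires $q=p+1$ and $p=q+1$.
3. If one is outer and the other inner, the partner of the inner unit is left without a neighbour in its cluster.

No transfer preserves the sizes either. So this clustering is isolated in $\Phi_k[2c,2c](R)$, although the connectivity exceeds $n/(2k)$.

## Conclusion

For three or more clusters, interchanges can fail to connect the clusterings of given sizes, however high the connectivity of the relation. Transfers with one spare unit succeed as soon as the relation is $(k+1)$-connected. With $k^2$ spare units they succeed on large rectangular maps with large clusters.

These results concern the neighbourhood structure, and they do not imply that a sequence of improving moves reaches an optimum. The proof gives no polynomial bound on the number of transfers. We also do not know whether the tolerance in Theorem 2 must grow with $k$.

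## Appendix: The Proof of the Reachability Theorems

Until the proof of Theorem 3 is complete, $R$ is 2-connected and $T$ is a fixed $h$-linked sequence.

### Frames and Forests

A *frame* consists of a set $D\subseteq E$, distinct roots $r_1,\dots,r_l$ outside $D$, and a positive size for each root. A *forest* of the frame is a family of disjoint trees $F_1,\dots,F_l$ in the graph on $E-D$, with these roots and sizes. Units that belong neither to $D$ nor to a tree are *spare*. Their number depends only on the frame. A *leaf* is a unit of a tree that is not its root and has no children.

A *step* removes a leaf from one tree and attaches to what remains of that tree, as a new leaf, a unit that was spare before the step. Steps are reversible. Forests joined by steps form a *component*.

An *exit* of a forest is a pair $(X,Y)$ of neighbours with $X$ spare and $Y\in D$. A forest is *open* if it has an exit. A step is *open* if some unit with a neighbour in $D$ is spare both before and after it.

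A frame is *regular* if $l\le k$, the set $D$ meets $T$, and every unit of $T$ is in $D$ or is a root.

The following construction is used twice. Take a regular frame with at least $h$ spare units, and put $U=E-D-\{r_1,\dots,r_l\}$. Then $U\subseteq E-T$ and $|U|\ge h$. If $U$ had no neighbour in $D$, the set $N(U)$ would have at most $k$ elements and would miss a unit of $T$, contrary to (2). So we can fix a unit $w\in U$ with a neighbour in $D$.

For a forest $F$, put $\beta(F)=0$ if $w$ is spare. Otherwise $w$ lies in a tree $F_j$. We call the subtree formed by $w$ and its descendants the *branch*, and the rest of $F_j$ the *trunk* $S$. Let $\beta(F)$ be the size of the branch.

The *derived frame* of $F$ has the set $D\cup S$ in place of $D$, and the root $w$ with size $\beta(F)$ in place of $r_j$ and its size. It is regular, it has the same numbers of trees and of spare units, and it has fewer units outside its set $D\cup S$. Keeping the trunk and its edge to $w$ fixed, we regard the forests and steps of the derived frame as forests and steps of the original frame.

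Let $(X,Y)$ be an exit in the derived frame with $Y\in S$. A *shift* along $(X,Y)$ removes a leaf of $F_j$ that lies in the branch, and attaches $X$ to $Y$. If the branch has size one, the removed leaf is $w$. A shift is a step of the original frame, and it lowers $\beta$ by one.

**Lemma 1.** *In a regular frame with at least $h$ spare units, every component contains an open forest.*

*Proof.* Use induction on $|E-D|$. If $\beta(F)=0$, then $F$ is open. Otherwise apply the induction hypothesis to the derived frame. It gives steps that keep $\beta$ fixed and produce a spare unit $X$ with a neighbour $Y\in D\cup S$. If $Y\in D$, we are done. If $Y\in S$, shift along $(X,Y)$ and repeat with the smaller value of $\beta$. ∎

A *valuation* of a frame is a function $v(F,X,Y)$, defined for the forests $F$ and their exits $(X,Y)$, with two properties:

**(A)** $v(F,X,Y)=v(F,X',Y')$ whenever $X\ne X'$.

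**(B)** $v(F,X,Y)=v(F',X,Y)$ whenever $F$ and $F'$ differ by a step and $X$ is spare in both.

**Lemma 2.** *In a regular frame with $k-1$ trees and more than $h$ spare units:*

*(i) any two open forests of the same component are joined by open steps;*

*(ii) every valuation takes a single value on all exits of all forests of a component.*

*Proof.* We first show that (i) implies (ii) in any such frame. Let $(X,Y)$ and $(X,Y')$ be exits of $F$ with the same spare unit. Regard $X$ as an additional tree of size one. The resulting frame is regular and has at least $h$ spare units. By Lemma 1, steps that keep $X$ spare lead to a forest $H$ with an exit $(X'',Y'')$, where $X''\ne X$. Properties (A) and (B) give

$$v(F,X,Y)=v(H,X,Y)=v(H,X'',Y'')=v(H,X,Y')=v(F,X,Y').$$

Together with (A), this shows that $v$ depends only on the forest. By (B) it is unchanged by open steps, so (ii) follows from (i).

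We now prove (i) by induction on $|E-D|$. We may therefore use (ii) in all derived frames. Fix $w$ as above. Call a sequence of steps an *$s$-walk* if each step is open or joins two forests with $\beta\le s$. Every sequence of steps is an $n$-walk. All steps of a $0$-walk are open, because $w$ has a neighbour in $D$. So it suffices to prove the following for $s\ge1$:

$$\text{two open forests joined by an $s$-walk are joined by an $(s-1)$-walk.} \tag{3}$$

Let $[F]$ be the class of all forests joined to $F$ by $(s-1)$-walks. Consider the derived frame of a forest with $\beta=s$. For a forest $H$ of this derived frame and an exit $(X,Y)$ in it, define

$$v(H,X,Y)=\begin{cases}[H] & \text{if } Y\in D,\\ [\text{a shift of } H \text{ along } (X,Y)] & \text{if } Y\in S.\end{cases} \tag{4}$$

The choice of the leaf in the shift does not matter. Indeed, two different choices give forests with $\beta=s-1$ that differ by one step.

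We check (A) for two exits with $X\ne X'$.

1. If $Y,Y'\in D$, both values are $[H]$.
2. If $Y\in D$ and $Y'\in S$, the shift along $(X',Y')$ keeps $X$ spare. It is therefore an open step, and the values agree.
3. If $Y,Y'\in S$, remove the same leaf in both shifts. The results have $\beta=s-1$ and differ by the step that replaces $X$ with $X'$.

We check (B) for a step from $H$ to $H'$ in the derived frame that keeps $X$ spare.

1. If $Y\in D$, the step is open in the original frame, so $[H]=[H']$.
2. If $Y\in S$ and the step is outside the branch, remove the same leaf in both shifts. The results have $\beta=s-1$ and differ by that step.
3. If $Y\in S$ and the step replaces a leaf $u$ of the branch with a leaf $u'$, remove $u$ when shifting $H$ and $u'$ when shifting $H'$. The results coincide.

Thus (4) is a valuation of the derived frame. For a forest $F$ with $\beta(F)=s$, let $c(F)$ be the value of this valuation on the component of $F$ in its derived frame. This value exists by Lemma 1 and is unique by (ii). If $F$ is open in the original frame, the first line of (4) gives $c(F)=[F]$. For forests with $\beta(F)\neq s$, put $c(F)=[F]$.

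We claim that $c$ is constant along every $s$-walk. An open step joins two open forests of the same class, so it preserves $c$. A step between two forests with $\beta<s$ also preserves $c$. There remains a step from $F$ to $F'$ with $\beta(F)=s\ge\beta(F')$, and it is of one of three kinds.

1. It is a step of the derived frame of $F$. Then $c(F)=c(F')$ by definition.
2. It removes a leaf from the branch and attaches a spare unit to the trunk. Then it is a shift, and (4) gives $c(F)=[F']=c(F')$.
3. It removes a leaf $u$, with parent $p$, from the trunk, and attaches a spare unit $X$ to a unit $Y$ of the trunk. Then $(X,Y)$ is an exit in the derived frame of $F$, and $(u,p)$ is an exit in the derived frame of $F'$. Shift along these exits, removing the same leaf of the branch. Both shifts give the same forest, whose trunk contains both $u$ and $X$. Hence $c(F)=c(F')$.

The only other kind of step moves a unit of size from the trunk to the branch. It gives $\beta(F')=s+1$ and is excluded.

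The claim follows. Since $c(F)=[F]$ for every open forest, it implies (3). ∎

### From Forests to Clusterings

An *$m$-forest* is a forest of the frame with $D=\varnothing$, roots $t_1,\dots,t_k$ and sizes $m_1,\dots,m_k$.

**Lemma 3.** *If $|m|\le n-h$, any two $m$-forests are joined by steps.*

*Proof.* Use induction on $|m|$. If all $m_i=1$, there is only one forest. Otherwise renumber so that $m_1\ge2$, and put $m'=m-e_1$.

Given an $m'$-forest $F$, take the units of $F_1$ as the set $D$ and keep the other $k-1$ trees. This is a regular frame with more than $h$ spare units. For a forest $H$ of this frame and an exit $(X,Y)$, let $v(H,X,Y)$ be the component of the $m$-forest formed from $H$ and $F_1$ by attaching $X$ to $Y$.

Property (A) holds because replacing the leaf $X$ with $X'$ is a step. Property (B) holds because a step that keeps $X$ spare can equally be made after $X$ has been attached. By Lemmas 1 and 2, this valuation has a single value $c(F)$ on the component of $F$ in the frame.

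Steps outside the first tree preserve $c$ by definition. Suppose that a step from $F$ to $F'$ replaces a leaf $u$ of the first tree with $X$. Attaching $X$ in $F$ and reattaching $u$ in $F'$ give the same $m$-forest, so again $c(F)=c(F')$. By the induction hypothesis, $c$ is therefore constant on all $m'$-forests.

Finally, removing a leaf from the first tree of any $m$-forest gives an $m'$-forest $F$, and the $m$-forest lies in the component $c(F)$. So there is only one component. ∎

Let $A_1,\dots,A_k$ be disjoint nonempty connected sets. A *completion* of them is a clustering with $A_i\subseteq C_i$ for all $i$. Completions exist because the graph is connected.

**Lemma 4.** *The completions of $A_1,\dots,A_k$ are connected under transfers.*

*Proof.* Use induction on the number of units outside the sets $A_i$. If there are none, the completion is unique. Otherwise let $\mathscr C$ and $\mathscr C'$ be completions, and choose $i$ and $X\in C_i'-A_i$ with a neighbour in $A_i$. It suffices to bring $X$ into $C_i$ by transfers among completions, since we can then add $X$ to $A_i$.

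Suppose that $X\in C_j$ with $j\ne i$. Let $B$ be the union of the components of $C_j-\{X\}$ that do not contain $A_j$. If $B$ is empty, we can transfer $X$.

If $B$ is not empty, choose a smallest set $K\subseteq B$ that is a component of $C_j-\{Z\}$ for some $Z\in C_j$. The set $C_j-K$ is connected. Hence no unit of $K$ disconnects $C_j$, as it would cut off a smaller subset of $K$. By 2-connectivity, some $Y\in K$ has a neighbour outside $K\cup\{Z\}$, and that neighbour lies in another cluster. Transfer $Y$ to that cluster. This removes $Y$ from $B$ and adds nothing to $B$. Repeat until $B$ is empty. ∎

**Proof of Theorem 3.** For (a), start with $k$ trees of size one and enlarge them one unit at a time. To enlarge $F_i$, apply Lemma 1 with the units of $F_i$ as $D$ and with the other $k-1$ trees, and then attach the spare unit of an exit. Before each enlargement at least $n-|m|+1\ge h$ units are spare. A completion of the final forest belongs to $\Psi(m,T)$.

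For (c), do the same while keeping $Z$ as an additional tree of size one. The frames now have $k$ trees and at least $n-|m|\ge h$ spare units. At the end attach $Z$ to $t_i$ and take a completion.

For (b), observe that $\Psi(m,T)$ is exactly the set of completions of $m$-forests. Two forests that differ by a step have a common completion: add the new leaf without removing the old one, and complete. The assertion now follows from Lemmas 3 and 4. ∎

### Moving the Roots

A *slide* replaces one root $t_i$ with a neighbour that is not a root. Suppose that $|m|\le n-h$, and that two $h$-linked sequences $T$ and $T'$ differ by a slide. By Theorem 3(c), the sets $\Psi(m,T)$ and $\Psi(m,T')$ intersect. By Theorem 3(b), their union is connected under transfers. It is therefore enough to choose roots in two given clusterings and to join them by slides through $h$-linked sequences.

**Proof of Theorem 1.** Every sequence $T$ is 1-linked. Indeed, if $N(U)$ misses a unit of $T$, it separates that unit from $U$, and so it has at least $k+1$ elements. In particular $\Psi(m)$ is nonempty by Theorem 3(a).

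The graph stays connected after the removal of $k-1$ roots, so the remaining root can be slid to any unoccupied unit. We can thus bring the roots to any prescribed positions one after another, first sliding aside any root that occupies the next position. ∎

**Proof of Theorem 2.** The grid is 2-connected, and adding pairs to the relation preserves both 2-connectivity and condition (2). So we verify (2), and construct the slides, in the grid itself. Measure distance by the larger of the two coordinate differences.

We first show that roots at mutual distances at least $2k+1$ are $k^2$-linked. Let $U\subseteq E-T$ with $|U|\ge k^2$, and suppose that the nonempty set $W=N(U)$ has at most $k$ elements. Some row and some column avoid $W$. All such rows and columns lie in one component $\Gamma$ of the grid with $W$ removed.

Every unit outside $\Gamma$ lies in a row and in a column that both meet $W$. There are at most $k^2$ such units, and they include $W$. Since $U$ is a union of components and $|U|\ge k^2$, it contains $\Gamma$.

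A root $t\notin W$ therefore lies in a component $K\ne\Gamma$. This component occupies at most $k$ consecutive rows and $k$ consecutive columns. So $N(K)$ is a subset of $W$ within distance $k$ of $t$, and by 2-connectivity it has at least two elements. Assign $N(K)$ to such a root, and assign $\{t\}$ to each root $t\in W$. These are $k$ disjoint subsets of $W$. As $|W|\le k$, every root lies in $W$, which proves (2).

Since

$$(2k-1)(8k+3)^2<200k^3,$$

we can successively choose one unit from each of any $2k$ sets of size at least $200k^3$ so that the mutual distances are at least $4k+2$. In particular a $k^2$-linked sequence exists, and $\Psi(m)$ is nonempty by Theorem 3(a).

Given $\mathscr C,\mathscr C'\in\Psi(m)$, choose $t_i\in C_i$ and $t_i'\in C_i'$ in this way. For $i=1,\dots,k$ in turn, we slide the $i$th root from $t_i$ to $t_i'$. Around each of the $k-1$ stationary roots, consider the ring of units at distance exactly $2k+1$. Both sides of the array are at least $4k+3$, so the ring is not cut off on two opposite sides, and its part inside the array is connected. Every unit of the ring is at distance at least $2k+1$ from all stationary roots.

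Take any grid path from $t_i$ to $t_i'$, and replace each passage through the interior of a ring with a path along that ring. During the resulting slides the roots stay at mutual distances at least $2k+1$, so they remain $k^2$-linked. Hence $\mathscr C$ and $\mathscr C'$ are joined by transfers inside $\Psi(m)$. ∎
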